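# A short convergence proof for a framework with approximate projections for convex-constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Gonçalves and Menezes for continuous monotone equations in $\mathbb R^n$ that have a solution in a closed convex set. The proof uses the law of cosines twice, together with the observation that makes the linesearch finite. It applies whenever the tolerance of the approximate projection is at most half the squared distance from the iterate to the separating hyperplane. This includes every tolerance treated by the original proof, and also the limiting one. A planar example shows that the factor one half cannot be increased. In particular, the original statement, which is printed without this factor, holds in general exactly when its parameter $\bar\mu$ is at most $1/\sqrt2$.

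**Keywords:** Monotone equations; approximate projection; global convergence; Fejér monotonicity; sharp tolerance.

## 1 Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Our subject is the problem

$$F(x)=0,\qquad x\in C, \tag{1}$$

whose solution set $C^*$ is supposed to be nonempty. These hypotheses are in force throughout.

Projection methods for (1) descend from the method of Solodov and Svaiter [8], adapted to convex constraints in [9]. A linesearch produces a hyperplane separating the iterate $x_k$ from $C^*$. The iterate is projected onto this hyperplane, and the resulting point $w_k$ is projected back to the feasible set. Gonçalves and Menezes [3] allow any suitably safeguarded search direction and an error $\varepsilon_k$ in the last projection. Their main result, [3, Theorem 3], asserts that the iterates converge to a solution. Other unified analyses appear in [6, 10], and recent proofs for exact projections that need no Lipschitz condition appear in [4, 5].

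The proofs in [3, 4, 5] share one plan. They bound the decrease of the squared distance to a solution from below in terms of the fourth power of the linesearch displacement. They then sum this bound and take limits at the last rejected trial step. Approximate projections require, in addition, a perturbed nonexpansiveness lemma in [3].

Our proof needs none of these steps. It retains the Fejér monotonicity argument of [8] (see [2] for its history), but rests on a single chain of two inequalities and on one fixed trial step. The only condition on the errors is

$$2\varepsilon_k\le\|x_k-w_k\|^2\qquad\text{for all }k. \tag{2}$$

The relation of (2) to the statement in [3] needs a comment. Step 4 of that paper sets $\varepsilon_k=\mu_k^2\|x_k-w_k\|^2$ with $0\le\mu_k\le\bar\mu<1$, whereas the proof, in [3, (20)], uses half of this value. With the halved value, we obtain the entire theorem, and even $\bar\mu=1$ is allowed. With the printed value, we prove the theorem for $\bar\mu\le1/\sqrt2$ and disprove it for every larger $\bar\mu$. Under either reading, therefore, our proof covers every $\bar\mu$ for which the theorem is true. All references to [3] concern the version of June 30, 2021.

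Section 2 fixes the notation and records a fact about the linesearch. Section 3 states the framework and proves its convergence. Section 4 treats the two tolerance rules and gives the counterexample. Section 5 compares the proof with earlier ones.

## 2 Notation and preliminary results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The law of cosines will be used in the form

$$\|p-y\|^2+\|p-w\|^2=\|w-y\|^2+2\langle p-w,\,p-y\rangle. \tag{3}$$

The next notion is [3, Definition 1] for the identity matrix, the only case that enters the framework.

**Definition 1.** *Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $\varepsilon\ge0$. A point $p\in\Omega$ is an $\varepsilon$-projection of $w\in\mathbb R^n$ onto $\Omega$ if*

$$\langle p-w,\,p-y\rangle\le\varepsilon\qquad\text{for all }y\in\Omega. \tag{4}$$

Such a point always exists, since the orthogonal projection is one.

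The following lemma gives both the finiteness of the linesearch and the lower bound on the stepsizes that we need. Using one trial step on a whole neighborhood is a classical device for Armijo-type rules; see, e.g., [7].

**Lemma 1.** *Let $\gamma,\sigma\in(0,1)$ and $\langle F(\bar x),\bar d\rangle<0$. Then there is an integer $m\ge0$ such that*

$$-\langle F(x+\gamma^m d),\,d\rangle\ge\sigma\gamma^m\|d\|^2 \tag{5}$$

*for all $(x,d)$ in a neighborhood of $(\bar x,\bar d)$.*

*Proof.* At $(\bar x,\bar d)$, the left side has a positive limit as $m\to\infty$ and the right side tends to zero. Fix an $m$ for which the inequality is strict. By continuity, it remains true near $(\bar x,\bar d)$. □

## 3 The framework and its global convergence

We now recall the scheme of [3], leaving the tolerances free and including both of its updates, [3, (14) and (16)].

**Framework 1** (Gonçalves and Menezes)

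**Step 0.** Fix $x_0\in C$, $\eta_1,\eta_2>0$ and $\gamma,\sigma\in(0,1)$. Put $k=0$.

**Step 1.** Stop if $F(x_k)=0$.

**Step 2.** Take any $d_k\in\mathbb R^n$ with

$$\langle F(x_k),d_k\rangle\le-\eta_1\|F(x_k)\|^2,\qquad \|d_k\|\le\eta_2\|F(x_k)\|. \tag{6}$$

**Step 3.** Let $m_k$ be the least integer $m\ge0$ for which (5) holds at $(x_k,d_k)$. Put $\alpha_k=\gamma^{m_k}$ and $z_k=x_k+\alpha_kd_k$.

**Step 4.** Put $H_k=\{x:\langle F(z_k),x-z_k\rangle\le0\}$ and

$$\xi_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2},\qquad w_k=x_k-\xi_kF(z_k). \tag{7}$$

Choose $\varepsilon_k\ge0$, and let $\Omega_k$ be $C\cap H_k$ or $C$. Take as $x_{k+1}$ any $\varepsilon_k$-projection of $w_k$ onto $\Omega_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1.** (i) If $F(x_k)\ne0$, then $\langle F(x_k),d_k\rangle<0$, so $d_k\neq0$ and $m_k$ exists by Lemma 1. Multiplying the accepted test by $\alpha_k$ gives

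$$\langle F(z_k),x_k-z_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2>0. \tag{8}$$

Thus $F(z_k)\ne0$ and $\xi_k>0$. By (7), the left side of (8) equals $\|F(z_k)\|\,\|x_k-w_k\|$.

(ii) By (7), $\langle F(z_k),w_k-z_k\rangle=0$. For $x_*\in C^*$, monotonicity and $F(x_*)=0$ therefore give

$$\langle F(z_k),w_k-x_*\rangle=\langle F(z_k),z_k-x_*\rangle\ge0. \tag{9}$$

Hence $C^*\subset\Omega_k\subset C$. So Step 4 can be carried out, and all iterates lie in $C$.

The next lemma contains everything we need about the two projections.

**Lemma 2.** *Suppose that Framework 1 does not stop and that (2) holds. Then $\{\|x_k-x_*\|\}$ is nonincreasing for each $x_*\in C^*$, and $\|x_k-w_k\|\to0$.*

*Proof.* For $x_*\in C^*$ we have

$$\|x_{k+1}-x_*\|^2+\|x_{k+1}-w_k\|^2\;\le\;\|w_k-x_*\|^2+\|w_k-x_k\|^2\;\le\;\|x_k-x_*\|^2. \tag{10}$$

Both inequalities come from (3) with $y=x_*$. For the first, take $(p,w)=(x_{k+1},w_k)$; the last term of (3) is at most $2\varepsilon_k\le\|w_k-x_k\|^2$, by (4) and (2). For the second, take $(p,w)=(w_k,x_k)$; that term is now $-2\xi_k\langle F(z_k),w_k-x_*\rangle\le0$, by (9).

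The two ends of (10) show that $\|x_k-x_*\|$ is nonincreasing, with some limit $\rho$, and that $\|x_{k+1}-w_k\|\to0$. Hence $\|w_k-x_*\|\to\rho$ too, and the second inequality forces $\|w_k-x_k\|\to0$. □

We can now prove the main result.

**Theorem 3.** *If the tolerances satisfy (2), then Framework 1 either stops at a solution of (1) or generates a sequence converging to a solution of (1).*

*Proof.* The iterates lie in $C$, so a run that stops does so at a solution. Consider an infinite run. The sequence $\{x_k\}$ is bounded by Lemma 2. By (6), $\alpha_k\le1$ and the continuity of $F$, so are $\{d_k\}$, $\{z_k\}$ and $\{F(z_k)\}$. Let $(x_k,d_k)\to(\bar x,\bar d)$ along an infinite set $K$ of indices. Since $C$ is closed, $\bar x\in C$.

Suppose that $F(\bar x)\ne0$. Then (6) gives $\langle F(\bar x),\bar d\rangle<0$, and in particular $\bar d\ne0$. By Lemma 1, one fixed $m$ passes the test in Step 3 for all large $k\in K$. For these $k$ we have $\alpha_k\ge\gamma^m$, and (8) yields

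$$\|F(z_k)\|\,\|x_k-w_k\|\ge\sigma\gamma^{2m}\|d_k\|^2.$$

Along $K$, the left side tends to zero by Lemma 2, while the right side tends to $\sigma\gamma^{2m}\|\bar d\|^2>0$. This is impossible, so $\bar x\in C^*$.

By Lemma 2, $\|x_k-\bar x\|$ is then nonincreasing. It tends to zero along $K$, and therefore $x_k\to\bar x$. □

## 4 Some instances of the tolerance

This section, which plays no part in the proof above, applies Theorem 3 to the two rules occurring in [3]. Let $0\le\mu_k\le\bar\mu$, and recall that $\xi_kF(z_k)=x_k-w_k$.

**1) The rule used in the proof of [3].** The equality in [3, (20)] corresponds to

$$\varepsilon_k=\tfrac12\mu_k^2\|\xi_kF(z_k)\|^2. \tag{11}$$

Condition (2) holds for every $\bar\mu\le1$. Thus Theorem 3 contains the result proved in [3], where $\bar\mu<1$. It also covers $\bar\mu=1$, for which the decrease term in [3, (22)] vanishes.

**2) The rule printed in Step 4 of [3].** This rule is

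$$\varepsilon_k=\mu_k^2\|\xi_kF(z_k)\|^2. \tag{12}$$

Condition (2), and with it convergence, holds for $\bar\mu\le1/\sqrt2$. For larger values the iterates may cycle.

**Proposition 4.** *Let $\bar\mu\in(1/\sqrt2,1)$, $\gamma,\sigma\in(0,1)$ and $C=\mathbb R^2_+$. There are a linear monotone map $F$ with $C^*=\{0\}$ and constants $\eta_1,\eta_2>0$ such that Framework 1, with rule (12) and $\mu_k\equiv\bar\mu$, has a run alternating between two distinct unit vectors. The run is admissible for both choices of $\Omega_k$.*

*Proof.* Put $c=\bar\mu^{-2}-1\in(0,1)$ and $s=\sqrt{1-c^2}$, and define

$$F(u_1,u_2)=\frac4s(-u_2,u_1),\qquad p=(1,0),\qquad q=(c,s),\qquad \eta_1=\frac{s^2}4,\qquad\eta_2=\frac s2.$$

The map $F$ is linear and invertible, and $\langle F(u),u\rangle=0$ for all $u$. Hence it is monotone and $C^*=\{0\}$. Start at $x_0=p$. Suppose that $x_k$ is one of $p,q$, and call the other one $v$. It suffices to show that $x_{k+1}=v$ is admissible.

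Take $d_k=-p-q$ if $x_k=p$, and $d_k=p-q$ if $x_k=q$. In both cases

$$\langle F(x_k),d_k\rangle=-4,\qquad\|F(x_k)\|=4/s,\qquad\|d_k\|\le2,$$

so (6) holds. Moreover, $-\langle F(x_k+d_k),d_k\rangle=4\ge\sigma\|d_k\|^2$. Thus $\alpha_k=1$ and $z_k=\pm v$.

The boundary of $H_k$ is therefore the line $\mathbb Rv$, so $v\in C\cap H_k$. By (7), $w_k$ is the orthogonal projection of $x_k$ onto this line. Consequently,

$$w_k=cv,\qquad\|x_k-w_k\|=s,\qquad\varepsilon_k=\bar\mu^2s^2=\frac{1-c^2}{1+c}=1-c.$$

Every $y\in C$ satisfies $\langle v,y\rangle\ge0$, and hence

$$\langle v-w_k,\,v-y\rangle=(1-c)\bigl(1-\langle v,y\rangle\bigr)\le\varepsilon_k.$$

So $v$ is an $\varepsilon_k$-projection of $w_k$ onto both $C$ and $C\cap H_k$. □

The example uses the freedom that the framework leaves in choosing $d_k$ and $x_{k+1}$. It does not show that any particular implementation in [3] cycles.

## 5 Final remarks

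The convergence proof consists of Lemma 1, Remark 1, the chain (10) and one passage to a subsequence. It simplifies the proof in [3] in two ways.

First, (10) replaces the perturbed nonexpansiveness estimate [3, Lemma 1], the computation [3, (20)–(22)] and the summation that follows it. The point is to keep the term $\|x_{k+1}-w_k\|^2$, which that lemma discards. The projection error is then absorbed by the middle expression of (10), no decrease constant has to be tracked, and equality in (2) needs no separate argument.

Second, Lemma 1 replaces the two cases for $\liminf\|d_k\|$, the nested subsequences and the limit at the rejected step. The argument behind this lemma is needed in any case to show that Step 3 terminates.

The proofs for exact projections in [4, Lemma 9 and Theorem 1] and [5, Lemma 4.2 and Theorem 4.1] already avoid the two cases, and [5] bounds $\{z_k\}$ as we do. Both still use the fourth-power estimate, its summation and the rejected step. We know [6] only through later accounts and [10] only through its abstract, so the comparison does not extend to their proofs.

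The individual tools are classical. Each half of (10) is the usual Pythagorean inequality for a projection, with an error term in the first half. Deducing vanishing steps from equal limiting distances is familiar from strongly nonexpansive maps [1]. What this note adds is their arrangement into a shorter proof under (2), and the example showing that the constant in (2) is the best possible.
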